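# Stretched-Exponential Gap of the Quantum Adiabatic Algorithm at the 3-SAT Threshold, for Almost All Problem Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the quantum adiabatic algorithm meets a stretched-exponentially small gap on random 3-SAT. We treat two ensembles: the last satisfiable formula of the random clause process, and MAX-3-SAT at any fixed density $\gamma_c<\gamma\le4.5$, where $\gamma_c\approx4.267$ is the satisfiability threshold. Fix a small $\delta>0$ and let the number of variables $N$ grow outside a set of integers of density zero. With probability tending to one, the gap is below $\exp(-N^{1/2-2\delta})$ at some transverse field between $N^{-2}$ and $N^{-1/2+\delta}$. A linear sweep from the exact ground state at the latter field, lasting between $N^2$ and $\exp(N^{1/2-2\delta})$, finds an optimal assignment with probability $o(1)$. Thus the avoided crossing at vanishing field proposed by Altshuler, Krovi and Roland occurs in these ensembles, despite the exponential degeneracy of their classical levels.

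## I. Introduction

Random 3-SAT is the standard test of an algorithm on typical instances of an NP-complete problem. Its hardest instances are found near the clause density $\gamma_c$ at which solutions disappear. The quantum adiabatic algorithm (QAA) [1] attacks a formula $\Phi$ through the Hamiltonian

$$H(\Gamma)=E_\Phi-\Gamma X,\qquad X=\sum_{i=1}^N\sigma_i^x ,$$

where the diagonal operator $E_\Phi$ counts violated clauses. The field $\Gamma$ is lowered to zero, slowly enough for the system to follow the ground state. The usual measure of the time needed is the smallest gap between the two lowest eigenvalues $\mathcal E_0(\Gamma)$ and $\mathcal E_1(\Gamma)$.

Knysh and Smelyanskiy [2] set out to locate this bottleneck for 3-SAT. In a replica-symmetric, static approximation they found a first-order line that leaves the classical threshold as $\Gamma$ is turned on. They suggested an exponential or stretched-exponential running time, but their method could not reach the gap itself. A later calculation of theirs replaced the line by a smooth crossover [3].

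Altshuler, Krovi and Roland [4] proposed a different bottleneck, for the Exact Cover problem; see also [5]. A state that violates a few clauses may gain more energy from the field than any solution does, so that two levels cross at a field that is an inverse power of $N$. Knysh and Smelyanskiy [6] objected that the classical levels are exponentially degenerate, and that this moves crossings with the ground state to fields of order one. They expected the same for $K$-SAT. Crossings driven by degeneracy were studied in a solvable model and by cavity methods in [7]. Rigorous barriers for random $K$-SAT based on the geometry of solutions, such as [8], need large $K$. We know of no earlier superpolynomial bound on the gap for random 3-SAT.

We prove such a bound at the threshold and in an interval above it, for all $N$ outside a set of density zero. The proof has three steps.

1. At fields up to $N^{-1/2+\delta}$, the number of violated clauses is almost exactly conserved after a change of basis. So the gap becomes tiny unless the ground state stays with the optimal assignments.
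2. If it stays, the last clauses of the formula cost little kinetic energy. But clauses attached to frozen variables make the kinetic energies of conflicting states differ by nearly $\sqrt N$. Hence low-cost states never conflict, and this forces a linear order on the literals.
3. Such an order is a form of replica symmetry. It allows variables to be added more cheaply than the known threshold and ground state energy permit.

Section II states the result. Section III collects the classical input, Sec. IV carries out the first step and Sec. V the other two. Section VI discusses what remains open. One numerical inequality is proved in the Appendix.

## II. 3-SAT Problem

A *random $r$-clause* is the OR of $r$ independent literals, each uniform among the $2N$ possibilities. Let random 3-clauses arrive at the times of a Poisson process of rate one. Let $\Phi_t$ be the formula at time $t$, and let the *lifetime* $T$ be the first time at which it is unsatisfiable. We write $m(\Phi)=\min_xE_\Phi(x)$ and use $+$ for the conjunction of formulas. The two ensembles are:

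- **(S)** the last satisfiable formula, $\Phi=\Phi_{T-}$;
- **(M)** the formula $\Phi=\Phi_{\gamma N}$, for a fixed $\gamma\in(\gamma_c,4.5]$.

**Theorem.** *Fix $0<\delta<1/6$, put $\Gamma_0=N^{-1/2+\delta}$, and draw $\Phi$ from (S) or (M). There is a set of integers $N$ of density one along which the following hold with probability tending to one.*

*(i) For some $\Gamma\in[N^{-2},\Gamma_0]$,*
$$\mathcal E_1(\Gamma)-\mathcal E_0(\Gamma)\le\exp(-N^{1/2-2\delta}).$$

*(ii) Start from any state whose squared overlap with the ground state of $H(\Gamma_0)$ is $F$. Lower the field linearly from $\Gamma_0$ to $0$ in a time $\tau$ with $N^2\le\tau\le\exp(N^{1/2-2\delta})$. Then a final measurement returns an optimal assignment with probability at most $1-F+o(1)$.*

With probability bounded away from zero, no clause arriving before time $10N$ repeats a variable. The theorem therefore also holds for clauses on distinct variables.

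Below, $C$ and $c$ are positive constants, and $o(1)$ refers to $N\to\infty$ with the other parameters fixed. We assume throughout that no variable occurs more than $2\ln N$ times, which fails with probability $o(1)$.

## III. Review of Classical Results

Carenini [9] proved that the threshold $\gamma_c$ exists, and OpenAI [10] gave another proof. Achlioptas and Vorobyev [11, Theorems 1.1 and 1.2] determined its value; see also Panchenko [12]. We use two facts.

- **(F1)** $T/N\to\gamma_c=4.2667\ldots$ in probability.
- **(F2)** With $f(N)=\mathbb E\,m(\Phi_{\gamma N})$, the limit $e(\gamma)=\lim f(N)/N$ exists [13], and it is positive for $\gamma>\gamma_c$ [11].

The replica-symmetric prediction for the threshold is about $4.60$ [3, 14]. We do not rely on it, but the fact that it exceeds $\gamma_c$ is what makes the third step work.

The first lemma adapts the comparison between short and full clauses developed in [9, 10]. Let $T_j$ be the lifetime when $j$ random 2-clauses are present from time zero.

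**Lemma 1.** *(a) Adding a random 1-clause at time zero lowers $\mathbb ET_j$ by at most $C(1+j^2/N)$.*

*(b) If $j$ is Poisson with mean at most $15n$, where $1\le n\le\sqrt N$, then for all $P\ge1$,*
$$\mathbb E(T-T_j-Pn)_+\le CnP^{-1/3}.$$

*Proof.* Let $p_t$ be the fraction of literals that are false in every solution at time $t$, with $p_t=0$ if there is no solution. A random $r$-clause destroys satisfiability with probability $p_t^r$. Adding one at time zero therefore lowers $\mathbb ET_j$ by
$$s_r(N,j)=\int_0^\infty\mathbb E\,p_t^r\,dt .$$
Since $p_t^3$ is the rate at which satisfiability is lost, $s_3\le1$. Cauchy–Schwarz gives $s_2\le\sqrt{s_1}$. The first-moment bound $\mathbb P(T>t)\le2^Ne^{-t/8}$ gives $s_1\le CN$.

Let the 1-clause fix the variable $y$, and delete all clauses containing $y$. What remains is the same process on $N-1$ variables, slowed by a factor of at most 8, with at most $j$ initial clauses. Its lifetime $T^\circ$ is at least $T_j$, and $\mathbb E(T^\circ-10N)_+\le C$.

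To respect the 1-clause until time $10N$, it suffices to impose the deleted clauses with $y$ removed. These are a Poisson number of random 2-clauses, with bounded mean, and with probability at most $2j/N$ one random 1-clause. The exceptions are that $y$ occurs twice in one clause, or in two initial clauses. They have probability $O((1+j^2/N)/N)$ and cost $O(N)$.

Let $\sigma$ be the maximum of $s_1(N,j)/(1+j^2/N)$ over all $j$ and all $N\le N_1$. We have shown that
$$s_1(N,j)\le C\Big(1+\frac{j^2}N\Big)\Big(\sqrt\sigma+\frac jN\,\sigma+1\Big).$$
Use this for $j\le cN$, and use $s_1\le CN$ otherwise. Then $\sigma\le C\sqrt\sigma+\sigma/2+C$. So $\sigma$ is bounded uniformly in $N_1$, which proves (a).

A formula survives a further time $x$ with probability at most $e^{-xp_t^3}$. Hence
$$\mathbb E(T_i-T_{i+1}-x)_+\le\int\mathbb E\,p_t^2e^{-xp_t^3}\,dt\le x^{-1/3}s_1(N,i).\tag{1}$$
Summing over $i<j$ with $x=Pn/j$ proves (b). ∎

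Fact (F1) is stated in [11] for clauses on distinct variables, and it carries over to our model. Indeed, repetitions are absent with probability bounded below. Moreover, (1) and the Poincaré inequality for Poisson processes give $\operatorname{Var}\min(T,10N)=O(N^{5/3})$.

The second lemma is the interpolation of Franz and Leone [15], in the form used in [13]. Let $\mathcal G_n(\gamma)$ consist of $n$ new variables and a Poisson$(3\gamma n)$ number of clauses, each containing one random new literal and two random old literals.

**Lemma 2.** *Let $\lambda^2\gamma'=4\gamma^3$. Let $b$ consist of Poisson$(\lambda n)$ random 3-clauses on the old variables, and $\Psi$ of Poisson$(\gamma'n)$ random 3-clauses on the new ones. For every fixed $\Phi$,*
$$\mathbb P(\Phi+\mathcal G_n(\gamma)\text{ sat})\ge\mathbb P(\Phi+b\text{ sat})\,\mathbb P(\Psi\text{ sat}),$$
$$\mathbb E\,m(\Phi+\mathcal G_n(\gamma))\le\mathbb E\,m(\Phi+b)+\mathbb E\,m(\Psi).$$

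*Proof.* Interpolate linearly between the Poisson rates of $b+\Psi$ and those of $\mathcal G_n(\gamma)$. A clause raises $m$ exactly when its literals are false in all optimal assignments. Let $p$ and $p'$ be the fractions of such literals among the old and the new ones. The derivative of $\mathbb Em$ is
$$n\,\mathbb E[3\gamma p^2p'-\lambda p^3-\gamma'p'^3],$$
and the bracket is nonpositive by the AM–GM inequality. The derivative of the probability of satisfiability is minus the same expression, restricted to $m=0$. ∎

## IV. Quantum 3-SAT

### A. Conservation of the number of violated clauses

Write $E=E_\Phi$. For an operator $A$ put $A(\theta)=e^{i\theta E}Ae^{-i\theta E}$, and define
$$\langle A\rangle=\frac1{2\pi}\int_0^{2\pi}A(\theta)\,d\theta,\qquad \mathcal IA=\frac i{2\pi}\int_0^{2\pi}(\theta-\pi)A(\theta)\,d\theta .$$
Since $E$ has integer spectrum, $[E,\langle A\rangle]=0$ and $[E,\mathcal IA]=A-\langle A\rangle$. The effective kinetic energy is
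$$D_\Phi=-\langle X\rangle+\tfrac12\Gamma_0\,\langle[\mathcal IX,X]\rangle .\tag{2}$$

The next lemma is the prethermal normal form of Abanin, De Roeck, Ho and Huveneers [16], with the treatment of commuting interactions from [17]. We include a proof because our degrees grow with $N$ and the field moves. The parameter $\nu$ is the sweep rate.

**Lemma 3.** *For $0\le\Gamma\le\Gamma_0$ and $0\le\nu\le\Gamma_0^2$ there are unitaries $U(\Gamma,\nu)$, depending smoothly on the parameters, and Hermitian operators $K(\Gamma,\nu)$ commuting with $E$, such that*
$$\|UHU^\dagger-i\nu(\partial_\Gamma U)U^\dagger-K\|\le\epsilon:=\exp(-N^{1/2-3\delta/2}).$$
*Moreover, each of the following is $o(1)$ in norm:*

- *$K(\Gamma_0,0)-E-\Gamma_0D_\Phi$;*
- *$U(\Gamma,0)-1$, for $\Gamma\le N^{-2}$;*
- *$U(\Gamma,\nu)-U(\Gamma,0)$, for $\nu\le\Gamma_0N^{-2}$.*

*Proof.* Call an operator *anchored* in a set $S$ of variables if it acts only on $S$ and commutes with every clause not contained in $S$. The maps $\langle\cdot\rangle$ and $\mathcal I$ preserve anchoring. A commutator is anchored in the union of the two sets, and vanishes if they are disjoint. The operator $\sigma^x_i$ is anchored in the set formed by $i$ and its neighbors, which has size at most $d=5\ln N$.

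For a sum $A=\sum_SA_S$ of anchored terms put
$$\|A\|_\kappa=\max_i\sum_{S\ni i}e^{\kappa|S|}\|A_S\|.$$
Then $\|A\|\le N\|A\|_\kappa$ and $\|X\|_{1/d}\le ed$. The bound $|S|e^{-h|S|}\le1/(eh)$ gives $\|[A,B]\|_{\kappa-h}\le\frac4{eh}\|A\|_\kappa\|B\|_\kappa$. Applying this $p$ times with steps $h/p$,
$$\|\mathrm{ad}_A^pB\|_{\kappa-h}\le p!\,(4\|A\|_\kappa/h)^p\,\|B\|_\kappa .\tag{3}$$

Start from $B_0=0$ and $V_0=-\Gamma X$. Given the generator $E+B_n+V_n$, change basis by $e^{A_n}$ with $A_n=\mathcal IV_n$. The new generator is $E+B_{n+1}+V_{n+1}$, where $B_{n+1}=B_n+\langle V_n\rangle$ and
$$V_{n+1}=\sum_{p\ge1}\frac{\mathrm{ad}_{A_n}^p(B_n+V_n)}{p!}-\sum_{p\ge1}\frac{\mathrm{ad}_{A_n}^p(V_n-\langle V_n\rangle)}{(p+1)!}-i\nu\sum_{p\ge0}\frac{\mathrm{ad}_{A_n}^p\,\partial_\Gamma A_n}{(p+1)!}.$$

We take $n_*=\lfloor c/(d^2\Gamma_0)\rfloor$ steps. Let $h_0=h_1=1/8$, let $h_n=1/(4n_*)$ for $n\ge2$, and put $\rho_n=1-\sum_{i<n}h_i\ge1/2$. Let $\|\cdot\|_{(n)}$ be the supremum of $\|\cdot\|_{\rho_n/d}$ over complex parameters with $|\Gamma|\le2\rho_n\Gamma_0$ and $|\nu|\le\Gamma_0^2$.

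As long as $\|B_n\|_{(n)}+\|V_n\|_{(n)}\le20d\Gamma_0$, inequality (3) and Cauchy's estimate for $\partial_\Gamma$ give
$$\|V_{n+1}\|_{(n+1)}\le C\,\frac{d^2\Gamma_0}{h_n}\,\|V_n\|_{(n)} .$$
For small $c$ the factor is at most $1/2$. Since $\|V_0\|_{(0)}\le6d\Gamma_0$, the condition persists by induction. Take $U=e^{A_{n_*-1}}\cdots e^{A_0}$ and $K=E+B_{n_*}$. The remainder has norm at most $6Nd\Gamma_02^{-n_*}\le\epsilon$.

In the first two steps the factor is $O(d^2\Gamma_0)$. So at $\nu=0$,
$$B_{n_*}=\langle V_0\rangle+\tfrac12\langle[\mathcal IV_0,V_0]\rangle$$
up to an operator of norm $O(Nd^5\Gamma_0^3)=o(1)$. Finally, $\sum_n\|A_n\|\le CNd\Gamma_0$ on the complex domain, and every $A_n$ vanishes at $\Gamma=\nu=0$. The Schwarz lemma, applied in $\Gamma$ and in $\nu$, gives the last two claims. ∎

### B. A criterion for an avoided crossing

For a set $S$ of assignments, let $W_\Phi(S)$ be the lowest eigenvalue of $D_\Phi$ compressed to $S$, with $W_\Phi(\emptyset)=\infty$. With $m=m(\Phi)$, call $\Phi$ *unobstructed* if
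$$\mathcal E_0(\Gamma_0)\ge m+\Gamma_0W_\Phi(E\le m)-1 .$$

**Lemma 4.** *If $\Phi$ is not unobstructed, then (i) and (ii) of the Theorem hold. If $\Phi$ is unobstructed, then for every $i\ge0$,*
$$W_\Phi(E\le m+i)\ge W_\Phi(E\le m)-(i+2)/\Gamma_0 .\tag{4}$$

*Proof.* Lemma 3 gives $\mathcal E_0(\Gamma_0)\le m+i+\Gamma_0W_\Phi(E\le m+i)+o(1)$, and (4) follows.

Suppose now that $\Phi$ is not unobstructed. Let $Q$ project on the optimal assignments, and put $\Pi(\Gamma)=U(\Gamma,0)^\dagger QU(\Gamma,0)$. Then $\|[H,\Pi]\|\le2\epsilon$. The ground state $\psi_\Gamma$ is unique for $\Gamma>0$, and it is continuous in $\Gamma$.

At $\Gamma=N^{-2}$ we have $\|\Pi\psi_\Gamma\|=1-o(1)$. At $\Gamma_0$, the compression of $H-\mathcal E_0$ to the range of $\Pi$ is at least $1-o(1)$, so $\|\Pi\psi_{\Gamma_0}\|=O(\epsilon)$. Hence $\|\Pi\psi_\Gamma\|^2=1/2$ at some intermediate field. There $(2\Pi-1)\psi_\Gamma$ is a unit vector orthogonal to $\psi_\Gamma$, with energy at most $\mathcal E_0+4\epsilon$. This proves (i).

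For (ii) take $\nu=\Gamma_0/\tau$. By Lemma 3, the quantity $\|QU(\Gamma,\nu)\psi(t)\|$ changes by at most $\tau\epsilon=o(1)$ during the sweep. Its square is at most $1-F+o(1)$ at the start. At the end it is the success probability, up to $o(1)$. ∎

It remains to show that unobstructed formulas are rare. We first record the locality of (2).

The term $\langle\sigma_i^x\rangle$ flips $i$ whenever this leaves $E$ unchanged. The second part of (2) is a sum of terms of norm $O(\Gamma_0)$, indexed by pairs $i,i'$ of equal or neighboring variables. Each flips only $i$ and $i'$, and depends only on the clauses containing them. Since $\Gamma_0d=o(1)$, we obtain two properties.

- **(D1)** Adding or changing one clause changes $D_\Phi$ by $O(1)$ in norm. The second part of (2) contributes $o(1)$ to this change.
- **(D2)** The part of $D_\Phi$ that flips a given variable has norm at most 2.

Split $S$ into $S^+$ and $S^-$ according to the value of one variable. By (D2),
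$$W_\Phi(S)\ge\min_\pm W_\Phi(S^\pm)-2.\tag{5}$$
We say that the variable is *frozen to $+$ in $S$ with strength $R$* if $W_\Phi(S^-)\ge W_\Phi(S)+R$, and likewise for $-$. In that case the eigenvalue equation and (D2) show that a ground state on $S$ has a component of norm at most $2/R$ on $S^-$.

## V. Small $\Gamma$ Limit

We draw a formula $\Phi$ from one of two *base measures*, each of total mass at most one.

- The first is the law of $\Phi_t$, where $t$ is deterministic and of order $N$.
- The second is $L^{-1}\int_0^\infty\mathbb P(\Phi_t\in\cdot\,,\ t<T\le t+L)\,dt$, where $L$ is fixed. By (F1), all but $o(1)$ of its mass comes from $4N\le t\le5N$.

Fix a level $k=m(\Phi)+j$, where $j\ge0$ is bounded. For the second measure we always take $k=0$. For a list $a$ of further clauses, put
$$S(a)=\{x:E_\Phi(x)+E_a(x)\le k\},\qquad Z(a)=W_\Phi(S(a))-W_\Phi(S(\emptyset))\in[0,\infty].$$
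So $Z(a)$ is the kinetic energy lost in accommodating $a$. Literals in $a$ are treated as 1-clauses. We use the scales
$$\omega=\exp\sqrt{\ln N},\qquad J_0=\omega/\Gamma_0 .$$

### A. Clauses attached to frozen variables

Call a clause on three distinct variables *attached* if exactly two of them, its *leaves*, occur in no other clause. The third variable is its *root*. Such clauses were identified in [2] as a source of $O(\Gamma)$ fields on the backbone. Here they supply the fluctuations that we need.

Suppose that the leaves do not occur in $a$. Suppose also that the root is frozen in $S(a)$, with strength tending to infinity, to the value that makes its literal false. We claim that
$$\text{reversing the sign of the root literal lowers }W_\Phi(S(a))\text{ by at least }2-\sqrt2-o(1).\tag{6}$$

To see this, project the ground state on the frozen value of the root, which costs $o(1)$. With the root fixed, $D_\Phi$ is, up to $o(1)$, an operator on the other variables plus an operator on the two leaves. Only the latter depends on the sign. Before the reversal it is minus the adjacency matrix of the three satisfying states of the leaves, so it is at least $-\sqrt2$. After the reversal it is minus the sum of the two operators $\sigma^x$, with minimum $-2$. Now replace the state of the leaves by the uniform superposition. The resulting state is supported on the new set $S(a)$, which proves (6).

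Given two lists $a,a'$ and a scale $J$, call an attached clause *contested* if its root is frozen to opposite values in $S(a)$ and $S(a')$, with strength $\omega J/2$ in both.

**Lemma 5.** *Fix $j$ and $\eta>0$, and let $1\le J\le N^{1/2-\delta/2}$ be deterministic. Let $a,a'$ be independent lists of random literals of fixed lengths. The following event has base measure $o(1)$: both $S(a)$ and $S(a')$ are nonempty, at least $\eta N$ attached clauses are contested, and*
$$|W_\Phi(S(a))-W_\Phi(S(a'))|\le2J.$$

*Proof.* Choose $s=\lceil\omega J^2\rceil=o(N)$ attached clauses at random, among those whose leaves do not occur in $a$ or $a'$. For the second base measure, also require that the leaves occur in no clause arriving in $(t,t+L]$. On the event in question, at least $\eta s/4$ of the chosen clauses are contested, except with probability $o(1)$.

Condition on everything except the vector $\xi$ of signs of the $s$ root literals. The leaves can always satisfy their own clause. So $\xi$ affects neither $k$ nor the event $t<T\le t+L$, and $\xi$ remains uniform.

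Consider the $4s+2$ values of $W_\Phi$ on $S(a)$, on $S(a')$, and on their subsets with one chosen root fixed. Whether such a value is finite does not depend on $\xi$. One sign changes it by $O(1)$, as is seen by resetting the two leaves so that their literals are true. By McDiarmid's inequality, with probability at least $1-N^{-10}$ all the finite values lie within $\sqrt s\ln N=o(\omega J)$ of their means. Call such $\xi$ *typical*.

Let $O$ be the set of chosen clauses whose roots are frozen to opposite values with strength $\omega J/3$, when each $W_\Phi$ is replaced by its mean. This set does not depend on $\xi$. For typical $\xi$ it contains every contested chosen clause, and all its roots are frozen with strength $\omega J/4$. We may therefore assume $|O|\ge\eta s/4$.

For $i\in O$, write $\xi_i=1$ if the root literal is false at the value frozen in $S(a)$, and $\xi_i=0$ otherwise. Put
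$$\Delta(\xi)=W_\Phi(S(a))-W_\Phi(S(a')).$$
Apply (6) once to $a$ and once to $a'$. It shows that changing $\xi_i$ from 0 to 1 raises $\Delta$ by more than 1, provided both vectors are typical.

We finish with the chain argument of Erdős [18]. Choose the signs outside $O$ at random, and switch those in $O$ from 0 to 1 in a random order. The $h$th vector of this chain has the law of $\xi$ conditioned on having $h$ ones in $O$.

The values of $h$ with binomial probability below $N^{-2}$ have total probability $o(1)$. The other values form an interval, on which the whole chain is typical with probability at least $1-N^{-7}$. On such a chain, at most $4J+1$ of these $h$ have $|\Delta|\le2J$. Each $h$ has probability at most $|O|^{-1/2}$. Thus
$$\mathbb P(|\Delta|\le2J)\le(4J+1)|O|^{-1/2}+o(1)=o(1).\qquad∎$$

### B. Ordering of the literals

Given a scale $J$, call a list $a$ *cheap* if $Z(a)\le J$.

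**Lemma 6.** *Fix $n'$ and a base measure. There is a scale $J\in[\omega J_0,N^{1/2-\delta/2}]$, and for each $\Phi$ and each $j\le n'$ a real function $w$ on the literals, with the following property. Let $a$ be a list of a fixed number, at most $n'$, of random literals, and let $\ell,\ell'$ be two more. Then the event*
$$w(\ell)\ge w(\ell'),\qquad a+\ell\text{ is cheap},\qquad a+\ell'\text{ is not cheap}$$
*has measure $o(1)$.*

*Proof.* The intervals $(J,\omega J]$ with $J=\omega^iJ_0$ and $1\le i\le(\ln N)^{1/4}$ are disjoint. So we can choose $J$ such that the event $Z(a)\in(J,\omega J]$ has measure $o(1)$, for all $j\le n'$ and all lengths of $a$ up to $n'+1$.

Let $a'$ be an independent list of length at most $n'$. We claim that the following event has measure $o(1)$:
$$a+\ell\text{ and }a'+\ell'\text{ are cheap, while }a+\ell'\text{ and }a'+\ell\text{ are not.}\tag{7}$$
Suppose otherwise, along a subsequence. Then, with measure bounded below, each of the sets
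$$\mathcal L=\{\ell:Z(a+\ell)\le J,\ Z(a'+\ell)>\omega J\},$$
$$\mathcal L'=\{\ell:Z(a'+\ell)\le J,\ Z(a+\ell)>\omega J\}$$
contains a fraction of the literals that is bounded below.

Form $\Phi'$ by adding three variables $y,z,z'$ and the three clauses
$$y\vee\ell_1\vee\ell_2,\qquad\bar y\vee\ell_3\vee\ell_4,\qquad y\vee z\vee z',$$
where the $\ell_i$ are random old literals. With probability bounded below, $\ell_1,\ell_2\in\mathcal L$ and $\ell_3,\ell_4\in\mathcal L'$. Keep the level $k$ and the values of $\Gamma_0,\omega,J$. Let $S'(a)$ be the set for $\Phi'$, and put $W_0=W_\Phi(S(\emptyset))$.

The part of $S'(a)$ where $y$ is false contains a copy of $S(a+\ell_1)$. Split the part where $y$ is true according to the values of $z,z',\ell_3,\ell_4$. Each piece lies in a copy of $S(a+\ell_3)$ or of $S(a+\ell_4)$. By (D1) and (5),
$$W_0-O(1)\le W_{\Phi'}(S'(a))\le W_0+J+O(1),$$
$$W_{\Phi'}(S'(a),\ y\text{ true})\ge W_0+\omega J-O(1).$$
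The same holds for $a'$, with the two values of $y$ exchanged. So the clause $y\vee z\vee z'$ is contested, and the two energies differ by at most $2J$.

In a random formula on $N+3$ variables, a given variable has exactly this local structure with probability bounded below. Given that it does, the rest is a random formula on $N$ variables. After a random relabeling, the law of $(\Phi',y,a,a')$ is therefore at most a constant times a base measure on $N+3$ variables, with a uniformly marked variable and independent random lists. Here $t$ is replaced by $t(1+3/N)^3$.

For the second base measure we also replace $L$ by $2L$. This is valid because $\Phi'$ is satisfiable, and any clauses that make $\Phi$ unsatisfiable do the same to $\Phi'$. In both cases $0\le k-m(\Phi')\le j$.

Hence, with measure bounded below, a positive fraction of all variables are roots of contested clauses while the two energies differ by at most $2J$. This contradicts Lemma 5 and proves the claim.

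Now define
$$w(\ell)=\sum_{|a|\le n'}\mathbb P(a+\ell\text{ not cheap}\mid\Phi),$$
$$\varphi(\ell,\ell')=\sum_{|a|\le n'}\mathbb P(a+\ell\text{ cheap},\ a+\ell'\text{ not cheap}\mid\Phi),$$
where the sums run over the length of the random list $a$. Then $\varphi(\ell',\ell)-\varphi(\ell,\ell')=w(\ell)-w(\ell')$. So $w(\ell)\ge w(\ell')$ implies
$$\varphi(\ell,\ell')^2\le\varphi(\ell,\ell')\,\varphi(\ell',\ell).$$
The right side has integral $o(1)$, because (7) has measure $o(1)$. ∎

### C. Adding variables

The next statement says that $n$ new variables cost less than $2\gamma n$ clauses, provided those clauses cost little kinetic energy.

**Proposition 7.** *Fix $4\le\gamma\le4.5$ and $\beta>1.999\gamma$. There are numbers $\varepsilon_n\to0$, depending only on $\gamma$ and $\beta$, with the following property. Fix $n$ and a base measure, and let $j$ be a function of $\Phi$ bounded independently of $N$. Let $b$ consist of Poisson$(\beta n)$ random 3-clauses, and let $\mathcal G=\mathcal G_n(\gamma)$, both independent of $\Phi$ and of each other. Then the event*
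$$Z(b)\le J_0\quad\text{and}\quad m(\Phi+\mathcal G)>k$$
*has measure at most $\varepsilon_n+o(1)$.*

*Proof.* Choose $n'\ge\sup j$ so large that $b$ and $\mathcal G$ contain at most $n'$ old literals with probability at least $1-1/n$. Apply Lemma 6.

Give each occurrence of an old literal a *rank* $q\in[0,1]$, namely its quantile in decreasing order of $w$, with ties broken at random. Given $\Phi$, the ranks are independent and uniform. Take a union bound in Lemma 6 over all sublists of the sampled literals. Outside measure $o(1)$, a cheap sublist then stays cheap when one of its literals is replaced by another sampled literal of larger rank.

Define the rank of a clause to be the largest rank of its old literals. A new variable $y$ comes with two families of 2-clauses on the old variables, one from the clauses containing $y$ and one from those containing $\bar y$. By choosing the value of $y$, we need to satisfy only one family. In each family the ranks form a Poisson process with $\frac32\gamma q^2$ expected points in $[0,q]$.

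The Appendix gives a rule for selecting one of the two families. Under it, the expected number $h(q)$ of selected clauses of rank at most $q$ satisfies
$$h(q)\le1.999\,\gamma q^3\quad(0\le q\le1),\qquad h(q)=o(q^3)\quad(q\to0).\tag{8}$$

Apply this rule to every new variable. Let $A(q)$ count the selected clauses of rank at most $q$, and let $B(q)$ count the clauses of $b$ of rank at most $q$. Then $B(q)$ is Poisson with mean $\beta nq^3$, while
$$\mathbb EA(q)=nh(q),\qquad\operatorname{Var}A(q)\le n\big(h(q)+(3\gamma q^2)^2\big)\le Cnq^3 .$$

Take a geometric grid from $q_1=(R/n)^{1/3}$ to 1, with ratio $\varrho>1$ such that $1.999\gamma\varrho^3<\beta$. By Chebyshev's inequality, $A(q_{i+1})\le B(q_i)$ for all $i$, except with probability $O(1/R)$. By (8), $\mathbb P(A(q_1)>0)\to0$ as $n\to\infty$ for fixed $R$. So $A(q)\le B(q)$ for all $q$, except with a probability that tends to zero with $n$. On this event, the selected clauses can be matched to distinct clauses of $b$ of no larger rank.

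Suppose now that $Z(b)\le J_0$. By (5), we can fix the values of all variables in $b$ at a cost $O(n')$. From each clause of $b$ choose a literal that is then true, or any literal if none is. The resulting list is cheap.

Delete the literals of unmatched clauses. Replace each remaining literal, one at a time, by the literal of largest rank in the matched selected clause. The list stays cheap, so its set $S(a)$ is nonempty. Any element of this set extends to an assignment that violates at most $k$ clauses of $\Phi+\mathcal G$. ∎

We now compare Proposition 7 with the average effect of adding variables, as in the scheme of Aizenman, Sims and Starr [19]. Let $\pi_N$ be the probability that the formula of the Theorem is unobstructed. By Lemma 4, it suffices to show that the Cesàro means of $\pi_N$ tend to zero.

### D. Above the threshold

Consider ensemble (M) and fix $n$. Write its formula as $\Phi+b$, where $\Phi=\Phi_{\gamma N-2\gamma n}$ and $b$ has Poisson$(2\gamma n)$ clauses. With $\mathcal G=\mathcal G_n(\gamma)$, put
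$$\mu_b=\mathbb E[m(\Phi+b)\mid\Phi],\qquad\mu_{\mathcal G}=\mathbb E[m(\Phi+\mathcal G)\mid\Phi].$$
Sorting the clauses of the formula on $N+n$ variables by their number of new literals gives
$$f(N+n)-f(N)=\mathbb E(\mu_{\mathcal G}-\mu_b)+o(1).$$
By Lemma 2, $\mu_{\mathcal G}-\mu_b\le f(n)$ for every $\Phi$. Given $\Phi$, both $m(\Phi+b)$ and $m(\Phi+\mathcal G)$ have variance $O(n)$, since one clause changes $m$ by at most one.

Take $k=\lceil\mu_b+n^{2/3}\rceil$. Suppose that $\Phi+b$ is unobstructed, that $m(\Phi+b)\le k$, and that $|b|\le\ln N$. Then $S(b)$ contains the optimal assignments of $\Phi+b$. Also $S(\emptyset)$ lies within $O(\ln N)$ levels of them. So (4) and (D1) give $Z(b)\le J_0$.

By Proposition 7 and Chebyshev's inequality, $\mu_{\mathcal G}-\mu_b\le2n^{2/3}+1$ with probability at least $\pi_N-\varepsilon_n-O(n^{-1/3})-o(1)$. Therefore
$$f(N+n)-f(N)\le f(n)\big(1-\pi_N+\varepsilon_n+O(n^{-1/3})\big)+2n^{2/3}+1+o(1).$$

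Average over $N\le N_1$ and let $N_1\to\infty$. The left side tends to $ne(\gamma)$. Now divide by $n$ and let $n\to\infty$. Since $e(\gamma)>0$ by (F2), the Cesàro means of $\pi_N$ tend to zero. This proves the Theorem for (M).

### E. The last satisfiable formula

For small $\eta>0$ put
$$\gamma_\pm=\gamma_c\pm\eta,\qquad\lambda=2\gamma_+^{3/2}\gamma_-^{-1/2},\qquad\beta=1.9995\gamma_c .$$
Then $\beta>1.999\gamma_+$ and $\lambda-\beta>0.002$. Fix $n$, let $\mathcal G=\mathcal G_n(\gamma_+)$, and let $T'\le T$ be the lifetime of $\Phi_t+\mathcal G$. Put $\theta_N=\mathbb E\min(T,\gamma_+N)$, so that $\theta_N/N\to\gamma_c$.

*The increment of $\theta_N$.* We first show that
$$\theta_{N+n}-\theta_N\ge3\gamma_cn-\mathbb E(T-T')-o(1).\tag{9}$$
In the process on $N+n$ variables, clauses with only old literals arrive at rate $(1+n/N)^{-3}$. The clauses with one new literal that arrive before time $\gamma_+(N+n)$ can be coupled to a subset of $\mathcal G$.

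A clause with two new literals appears by that time with probability $O(1/N)$. We can then impose it through its old literal, and impose $\mathcal G$ through its 2-clauses, at an expected cost $O(n)$ by Lemma 1. All remaining cases have probability $O(N^{-2})$. Thus
$$\theta_{N+n}\ge\mathbb E\min\big((1+3n/N)T',\ \gamma_+(N+n)\big)-o(1).$$
This minimum is always at least $\min(T,\gamma_+N)-(T-T')$. It exceeds that bound by $3nT'/N$ when $T\le\gamma_+(N-2n)$. Now (9) follows from (F1) and Lemma 1.

*The cost of the new variables.* Let $\mathcal A$ be the event that $\Phi_{T-}$ is unobstructed, that $T\ge\lambda n$, and that at most $\ln N$ clauses arrive in $[T-\lambda n,T]$. Its probability is $\pi_N-o(1)$.

Fix $P\ge10$ and put $L=Pn$. Define four functions of $\Phi_t$, all zero when $\Phi_t$ is unsatisfiable:
$$u=\mathbb P(T'>t\mid\Phi_t),\qquad v=\mathbb P(T>t+\lambda n\mid\Phi_t),$$
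$$r=\mathbb P(t<T\le t+L\mid\Phi_t),\qquad g=\mathbb P(\mathcal A,\ t+\beta n<T\le t+\lambda n\mid\Phi_t).$$
Write $I[\,\cdot\,]=\int_0^\infty\mathbb E[\,\cdot\,]\,dt$. Then
$$\mathbb E(T-T')\le\lambda n-I[u-v].\tag{10}$$
Since $v+g\le1$ and $0\le gr\le1$,
$$u-v\ge g^2r-gr(1-u)-(v-u)_+ .\tag{11}$$
We estimate the three terms on the right in turn.

*First term.* We have $I[r]\le L$ and $I[g]=(\lambda-\beta)n\,\mathbb P(\mathcal A)$. Let $T''$ be the lifetime with Poisson$(\lambda n)$ independent 3-clauses added at time zero. Each of them is implied by a random 2-clause, so Lemma 1(b) gives
$$I[g(1-r)]\le\mathbb E(T-T''-L)_+\le CnP^{-1/3}.$$
By Cauchy–Schwarz,
$$I[g^2r]\ge\frac{I[gr]^2}L\ge\frac nP\big(0.002\,\pi_N-CP^{-1/3}\big)_+^2-o(1).$$

*Second term.* Let $b$ be the clauses arriving in $(t,t+\beta n]$. On the event defining $g$, every solution of $\Phi_{T-}$ lies in $S(b)$. Also, every solution of $\Phi_t$ violates at most $\ln N$ clauses of $\Phi_{T-}$. So (4) and (D1) give $Z(b)\le J_0$. Hence $g\le\mathbb P(Z(b)\le J_0\mid\Phi_t)$. Proposition 7, for the second base measure, yields
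$$I[gr(1-u)]\le\varepsilon_nPn+o(1).$$

*Third term.* Let $\chi_n$ be the probability that a formula on $n$ variables with Poisson$(\gamma_-n)$ clauses is unsatisfiable. By (F1), $\chi_n\to0$. Lemma 2 gives $u\ge(1-\chi_n)v$, so $(v-u)_+\le\min(\chi_n,1-u)$.

Put $L'=n\chi_n^{-1/2}$. When $\Phi_t$ is satisfiable, we can therefore write
$$(v-u)_+\le\chi_n\,\mathbb P(t<T\le t+L'\mid\Phi_t)+(1-u)\,\mathbb P(T>t+L'\mid\Phi_t).$$
Integrating and using Lemma 1(b),
$$I[(v-u)_+]\le\chi_nL'+\mathbb E(T-T'-L')_+\le Cn\chi_n^{1/6}.$$

*Conclusion.* Combining (9)–(11),
$$\frac{\theta_{N+n}-\theta_N}n\ge3\gamma_c-\lambda+\frac1P\big(0.002\,\pi_N-CP^{-1/3}\big)_+^2-P\varepsilon_n-C\chi_n^{1/6}-o(1).$$
Average over $N\le N_1$ and let $N_1\to\infty$. The left side tends to $\gamma_c$. Then let $n\to\infty$, and finally $\eta\to0$, so that $\lambda\to2\gamma_c$.

It follows that the Cesàro means of $(0.002\,\pi_N-CP^{-1/3})_+^2$ tend to zero for every $P$. Hence so do those of $\pi_N$. This proves the Theorem for (S). ∎

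## VI. Conclusion

For almost all $N$, random 3-SAT at its threshold has a bottleneck at least as severe as the stretched exponential contemplated in [2]. The same holds for MAX-3-SAT up to density 4.5. The bottleneck found here lies at a field that vanishes with $N$, so it does not appear in the limiting phase diagram.

Degeneracy does not remove this bottleneck, contrary to the expectation in [6]. In our proof degeneracy is its source: the free leaves of attached clauses give conflicting states different kinetic energies.

The result has three limitations.

- The exceptional values of $N$ come from the averaging in Secs. V D and V E. They would disappear if the increments of $f(N)$ and $\theta_N$ were known to converge.
- Fixed densities below $\gamma_c$ are not covered, and there the objection of [6] may be correct. Nor are densities above 4.5, where we have not proved (8).
- Part (ii) shows that a sweep of the stated form, if it is still in the ground state at $\Gamma_0$, needs stretched-exponential time. It does not exclude a run that leaves the ground state earlier and reaches an optimum through excited states.

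## Appendix

We construct a rule satisfying (8). The input is a pair of independent Poisson processes on $[0,1]$, each with $\frac32\gamma q^2$ expected points in $[0,q]$, where $4\le\gamma\le4.5$.

Define $q_0$ by $\frac32\gamma q_0^2=1.7$, so that $0.5018<q_0<1$. Give a point $q<q_0$ the weight $u=2\ln(q_0/q)$, and give all other points weight zero. Select the process with the smaller total weight, breaking ties by a fair coin.

The two total weights $A$ and $B$ are independent. Each is a sum of Poisson$(1.7)$ standard exponential variables. Let $\zeta$ be one more standard exponential. For $q\le q_0$, the Mecke formula for Poisson processes gives
$$h(q)=3.4\int_u^\infty e^{-u'}\,\mathbb P(B>A+u')\,du'=3.4\,e^{-u}\,\mathbb P(B>A+\zeta+u).$$

Represent the summands of $B$ as the spacings of a Poisson process of rate one. The number $Y$ of its points in $[0,A+\zeta]$ has generating function
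$$\mathbb Ez^Y=\frac1{2-z}\exp\Big(1.7\,\frac{z-1}{2-z}\Big).$$
Let $M$ be an independent Poisson$(1.7)$ variable, and put $c_l=\mathbb P(M>Y+l)$. With $v=u/2$ we obtain
$$h(q)=3.4\,e^{-2u}\sum_{l\ge0}c_l\frac{u^l}{l!}=3.4\Big(\frac q{q_0}\Big)^3e^{-v}\sum_{l\ge0}2^lc_l\frac{v^l}{l!}.\tag{A1}$$
Since $2^lc_l\le2^l\,\mathbb P(M>l)\to0$, this shows that $h(q)=o(q^3)$.

The two distributions begin as follows.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\mathbb P(Y=i)$ | .21371 | .19768 | .16355 | .12652 | .09348 | .06677 | .04646 | .03166 |
| $\mathbb P(M>i)$ | .81732 | .50675 | .24278 | .09319 | .02961 | .00800 | .00188 | .00039 |

Summing $c_l=\sum_i\mathbb P(Y=i)\,\mathbb P(M>i+l)$ gives
$$c_0<0.3298,\quad2c_1<0.3524,\quad4c_2<0.3055,\quad8c_3<0.2189,\quad16c_4<0.14 .$$
For $l\ge5$ we have $2^lc_l\le2^l\,\mathbb P(M>l)<0.26$. Therefore
$$\sum_{l\ge0}(2^lc_l-0.3343)\frac{v^l}{l!}\le-0.0045+0.0181v-0.0144v^2-0.0192v^3 .$$

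For $0\le v\le1/4$, the sum of the first three terms on the right is increasing, and it is negative at $v=1/4$. For $v\ge1/4$, the right side is at most $-0.0045+0.0181v-0.0192v^2$, which has negative discriminant. So the right side is negative for all $v\ge0$, and (A1) gives
$$h(q)\le0.3343\cdot3.4\,\frac{q^3}{q_0^3}=\frac{1.0029}{q_0}\,\gamma q^3\le1.999\,\gamma q^3\qquad(q\le q_0).$$

Points above $q_0$ do not influence the selection. So for $q>q_0$ we have $h'(q)=3\gamma q\le3\cdot1.999\,\gamma q^2$, because $q>0.5018$. This completes the proof of (8).

## References

[1] E. Farhi, J. Goldstone, S. Gutmann, J. Lapan, A. Lundgren and D. Preda, Science **292**, 472 (2001).

[2] S. Knysh and V. N. Smelyanskiy, arXiv:cond-mat/0602257.

[3] S. Knysh and V. N. Smelyanskiy, Phys. Rev. E **78**, 061128 (2008).

[4] B. Altshuler, H. Krovi and J. Roland, Proc. Natl. Acad. Sci. USA **107**, 12446 (2010); arXiv:0908.2782.

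[5] M. H. S. Amin and V. Choi, Phys. Rev. A **80**, 062326 (2009); E. Farhi, J. Goldstone, D. Gosset, S. Gutmann, H. B. Meyer and P. Shor, arXiv:0909.4766.

[6] S. Knysh and V. N. Smelyanskiy, arXiv:1005.3011.

[7] L. Foini, G. Semerjian and F. Zamponi, arXiv:1006.1736; V. Bapst, L. Foini, F. Krzakala, G. Semerjian and F. Zamponi, Phys. Rep. **523**, 127 (2013).

[8] G. Bresler and B. Huang, arXiv:2106.02129.

[9] G. Carenini, ECCC Report TR26-229 (2026).

[10] OpenAI, *A Limiting Satisfiability Threshold for Every Fixed Clause Size*; *Computing the Random 3-SAT Threshold*; *Linear Variance of the Random 3-SAT Hitting Time*, preprints (2026), github.com/openai/math.

[11] D. Achlioptas and F. Vorobyev, *The Random k-SAT Threshold*, arXiv:2612.21251.

[12] D. Panchenko, arXiv:2611.35973.

[13] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[14] R. Monasson and R. Zecchina, Phys. Rev. E **56**, 1357 (1997).

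[15] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

[16] D. Abanin, W. De Roeck, W. W. Ho and F. Huveneers, Commun. Math. Phys. **354**, 809 (2017).

[17] D. V. Else, P. Fendley, J. Kemp and C. Nayak, Phys. Rev. X **7**, 041062 (2017).

[18] P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945).

[19] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).
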